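\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,theorem}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theorembodyfont{\rmfamily}
\newtheorem{rem}{Remark}
\newenvironment{proof}{\noindent{\bf Proof.}}{\hfill$\blacksquare$\par\medskip}
\def\bbe{{\mathbb E}}
\def\bbp{{\mathbb P}}
\def\bbr{{\mathbb R}}
\def\cN{{\cal N}}
\begin{document}
\title{Sharp Tails for Norms of Infinitely Divisible Vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X$ be a centered infinitely divisible vector whose L\'evy measure has
bounded support. In a separable Hilbert space, $\bbp(\|X\|\ge x)$ agrees with
the largest tail of a linear functional up to a factor $e^{o(\log^2x)}$. In a
separable Banach space of type $p>1$, the factor is $e^{O(x^{1/p}\log x)}$.
Both orders are optimal, and without nontrivial type the factor need not be
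$e^{o(x)}$. The upper bounds come from a dimension free Cram\'er inequality,
which also applies to iid sums. In every separable Banach space, we find the
critical constant in Rosi\'nski's integrability theorem, which answers a
question of Houdr\'e and Reynaud-Bouret.
\end{abstract}

Our aim is to determine the tail of the norm of an infinitely divisible (i.d.)
vector, by comparing it with the tails of its one dimensional projections. When
the jumps have maximal size $R$, this tail is known to be
$x^{-(1+o(1))x/R}$. We show that in a Hilbert space the best projection
accounts for all of it but a factor $e^{o(\log^2x)}$, and that in other spaces
the precision depends on the geometry of the norm. The starting point was a
question of Houdr\'e and Reynaud-Bouret \cite{hrb} on optimal integrability,
which is answered in Corollary~\ref{corint}.

Throughout, $E$ is a real separable Banach space, and $B^*$ is the unit ball of
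its dual, which is compact and metrizable in the weak$^*$ topology. A vector $X$
is i.d., with Gaussian part $G$ and L\'evy measure $\nu$, if for some $b\in E$
and all $\theta\in E^*$,
$$\bbe e^{i\theta(X)}=\exp\left\{i\theta(b)-\frac12\bbe\theta(G)^2+
\int_E(e^{i\theta(u)}-1-i\theta(u){\bf 1}_{\|u\|\le1})\nu(du)\right\}.$$
We view $X$ as the value at time one of a L\'evy process. Its jumps $(u_i)$ form
a Poisson process of intensity $\nu$, and the L\'evy--It\^o decomposition is
available \cite{d}. When $\nu\ne0$, let
$R=\inf\{r:\nu(\|u\|>r)=0\}\in(0,+\infty]$.

For any random vector $X$, set $\Lambda(\theta)=\log\bbe e^{\theta(X)}$ and
$$I_\theta(x)=\sup_{t\ge0}\,(tx-\Lambda(t\theta)),\qquad
I(x)=\inf_{\|\theta\|=1}I_\theta(x).$$
For a centered i.d.\ vector, these are explicit functions of the
characteristics, since
$\Lambda(\theta)=\frac12\bbe\theta(G)^2+\int(e^{\theta(u)}-1-\theta(u))\nu(du)$.
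More generally, if $K$ is a compact convex set containing $0$, with support
function $H(\theta)=\max_K\theta$, let
$$I_K(x)=\inf_{\|\theta\|=1}I_\theta(H(\theta)+x).$$
This is the smallest Chernoff exponent of a half-space at distance $x$ from $K$,
and $I_{\{0\}}=I$.

The space $E$ has type $p\in(1,2]$, with constant $\tau\ge1$, if
$\bbe\|\sum Y_i\|^p\le\tau^p\sum\bbe\|Y_i\|^p$ for all independent centered
$Y_i$. It is $\kappa$-smooth, $\kappa\ge1$, if
\begin{equation}\label{smooth}
\|z+v\|^2\le\|z\|^2+2\|z\|\theta(v)+\kappa^2\|v\|^2
\end{equation}
whenever $\|\theta\|=1$ and $\theta(z)=\|z\|$. Hilbert spaces are $1$-smooth,
and $L_q$ is $\sqrt{q-1}$-smooth for $2\le q<\infty$ \cite{pin}. By induction,
\eqref{smooth} implies type $2$ with $\tau=\kappa$. We write
$$\delta(x,w)=\frac{\kappa^4w}{x}\log\left(e+\frac{x^2}{\kappa^4w}\right).$$
The letter $C$ stands for absolute constants, while $C'$ and the symbols $O$,
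$o$ may depend on $X$, on $E$ and on fixed parameters.

Our main tool is a deterministic lemma. It says that, if the terms of a sum are
revealed in random order, then each of them can be tested against a functional
chosen from the earlier ones, at a small total loss. Fix $n\ge1$, a set $K$ as
above, and a nonempty compact set $T\subset B^*$. Let $\theta_0$ minimize $H$
over $T$. For $1\le k<n$ and $y\in E$, let $\vartheta_k(y)$ maximize
$\theta(y)-\frac knH(\theta)$ over $T$. This function is jointly continuous, so
$\vartheta_k$ can be chosen Borel. Given $y_1,\dots,y_n\in E$ and a permutation
$\pi$, put $S_k=y_{\pi(1)}+\dots+y_{\pi(k)}$, $\theta_k=\vartheta_k(S_k)$ for
$k\ge1$, and
$$\Gamma_\pi=\sum_{k=0}^{n-1}\left(\theta_k(y_{\pi(k+1)})-\frac1nH(\theta_k)\right).$$

\begin{lem}\label{order}
Let $z=\sum y_i$ and $W_p=\sum\|y_i\|^p$. Assume that $\rho=d(z,K)>0$, and that
some $\theta_*\in T$ satisfies $\theta_*(z)-H(\theta_*)=\rho$. Let
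$D=\rho-\bbe\Gamma_\pi$, where $\pi$ is uniformly distributed.

{\rm(i)} If $E$ has type $p$, then $D\le C\tau W_p^{1/p}$.

{\rm(ii)} If $E$ is $\kappa$-smooth, $\rho\ge x>0$ and $W_2\le w$, then
$D\le C\delta(x,w)$.

{\rm(iii)} Let $E$ be a Hilbert space and $K=\{0\}$. If $\rho\ge x\ge2$,
$\max\|y_i\|\le2$, $W_2\le2x$ and $W_2-\sum\theta_*(y_i)^2\le\varepsilon x$,
then $D\le C(1+\varepsilon\log x)$.
\end{lem}

\begin{proof}
Let $B_k=S_k-\frac knz$, $h_k=\theta_k-\theta_*$ and $m=m(k)=\min(k,n-k)$. Given
$\pi(1),\dots,\pi(k)$, the mean of $y_{\pi(k+1)}$ is $z/n-B_k/(n-k)$. Since
$\bbe B_k=0$,
$$D=\sum_{k=0}^{n-1}\bbe\left[\frac{\rho-\theta_k(z)+H(\theta_k)}n+
\frac{h_k(B_k)}{n-k}\right].$$
The term $k=0$ is at most $2\|z\|/n$, because $H(\theta_0)\le H(\theta_*)$. For
$k\ge1$, comparing $\theta_k$ with $\theta_*$ in the definition of
$\vartheta_k$ gives
\begin{equation}\label{leader}
0\le\rho-\theta_k(z)+H(\theta_k)\le\frac nk\,h_k(B_k).
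\end{equation}
Hence
\begin{equation}\label{deficit}
D\le\frac{2\|z\|}n+\sum_{k=1}^{n-1}\frac2m\,\bbe h_k(B_k).
\end{equation}
Up to its sign, $B_k$ is a sum of $m$ terms drawn without replacement from the
vectors $y_i-z/n$. For even convex $\phi$, Hoeffding's comparison theorem
\cite[Theorem 4]{hoe}, whose proof applies to vectors, gives
$\bbe\phi(B_k)\le\bbe\phi(\zeta_1+\dots+\zeta_m)$, where the $\zeta_l$ are drawn
with replacement. In type $p$, it follows that
\begin{equation}\label{bridge}
\bbe\|B_k\|^p\le(2\tau)^p\,\frac mn\,W_p .
\end{equation}
Together with $h_k(B_k)\le2\|B_k\|$, $\|z\|/n\le W_p^{1/p}$ and
$\sum_{m\le n}m^{1/p-1}\le pn^{1/p}$, this proves (i).

For (ii), write $z=c+z'$ with $c\in K$ and $\|z'\|=\rho$. Every
$\theta\in B^*$ satisfies $\theta(z)-H(\theta)\le\theta(z')\le\rho$. So
$\theta_*(z')=\rho$, and \eqref{leader} gives $h_k(z'+v)\ge0$, where
$v=\frac nkB_k$. By \eqref{smooth} and the inequality
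$r\le(r^2+\rho^2)/2\rho$,
$$h_k(v)\le h_k(z'+2v)\le\|z'+2v\|-\theta_*(z'+2v)\le\frac{2\kappa^2\|v\|^2}\rho .$$
In other words,
\begin{equation}\label{quad}
h_k(B_k)\le\frac{2\kappa^2n\|B_k\|^2}{k\rho}.
\end{equation}
With $a=\kappa^4w$, the $k$th term of the sum in \eqref{deficit} is therefore at
most
\begin{equation}\label{two}
\min\left(8\sqrt{\frac a{mn}},\ \frac{16a}{kx}\right).
\end{equation}
Let $s_0=\min(1/2,a/x^2)$. The first bound, summed over $k\le s_0n$, contributes
at most $16a/x$. The second, summed over $k>s_0n$, contributes at most
$16(a/x)(1+\log(1/s_0))$. Finally, $\|z\|^2\le nW_2$ and $\rho\le\|z\|$, so
$\|z\|/n\le w/x$.

For (iii), fix $k$, let $s=k/n$, and drop the index $k$. Write
$B=\beta\theta_*+B^\perp$ with $B^\perp$ orthogonal to $\theta_*=z/\rho$, and
set $\alpha=1-\langle\theta,\theta_*\rangle\ge0$. The part of $\theta$
orthogonal to $\theta_*$ has norm at most $\sqrt{2\alpha}$, so \eqref{leader}
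gives
$$s\rho\,\alpha\le h(B)\le\sqrt{2\alpha}\,\|B^\perp\|+\alpha|\beta|.$$
If $|\beta|\le s\rho/2$, this implies $h(B)\le8\|B^\perp\|^2/(s\rho)$.
Otherwise, we use \eqref{quad}. In both cases,
$$h(B)\le\frac{8\|B^\perp\|^2}{sx}+\frac{8\beta^4}{(sx)^3}.$$
Hoeffding's theorem yields $\bbe\|B^\perp\|^2\le\varepsilon xm/n$ and
$\bbe\beta^4\le3(2xm/n)^2+32xm/n$. For $k>n/x$, the $k$th term in
\eqref{deficit} is thus at most $16\varepsilon/k+Cn/(xk^2)$, and these terms add
up to at most $16\varepsilon(1+\log x)+C$. By \eqref{two}, the terms with
$k\le n/x$ add up to at most $C$, and $\|z\|/n\le2$.
\end{proof}

We deduce an inequality which carries the exact Chernoff exponent, and in which
the dimension does not appear. It covers two kinds of vectors.
\begin{itemize}
\item[(a)] $X=\xi_1+\dots+\xi_n$, with iid terms. We then set
$[X]_p=\sum\|\xi_i\|^p$.
\item[(b)] $X$ is i.d., $\int(1\wedge\|u\|^p)\nu(du)<+\infty$, and $G=0$ if
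$p<2$. We then set $[X]_p=\bbe\|G\|^p+\sum\|u_i\|^p$.
\end{itemize}
In a Hilbert space, every i.d.\ vector is of kind (b) for $p=2$.

\begin{thm}\label{main}
Let $X$ be centered and of kind {\rm(a)} or {\rm(b)}. Let $K$ be compact and
convex, with $0\in K\subset\{\|y\|\le L\}$. Then, for all $x,w>0$ and all
integers $N\ge1$,
\begin{equation}\label{cramer}
\bbp\left(d(X,K)\ge x+\frac{x+L}N+\Delta,\ [X]_p\le w\right)\le Ne^{-I_K(x)},
\end{equation}
where $\Delta=C\delta(x,w)$ if $E$ is $\kappa$-smooth and $p=2$, and where
$\Delta=C\tau w^{1/p}$ if $E$ has type $p\in(1,2]$.
\end{thm}

\begin{proof}
Let $X$ be of kind (a), and let $x'=x+(x+L)/N$. Let $A$ be any event on which
Lemma~\ref{order}, applied to $y_i=\xi_i$, gives $D\le\Delta$ for every $T$
satisfying its hypothesis. We prove that
\begin{equation}\label{general}
\bbp\left(A\cap\{d(X,K)\ge x'+\Delta\}\right)\le Ne^{-I_K(x)},
\end{equation}
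which contains \eqref{cramer}. Let $0<J<I_K(x)$; if there is no such $J$, there
is nothing to prove. For $1\le j\le N$, define $t_j$ and $T_j$ by
$$\frac1{t_j}=\frac{j(x+L)}{NJ},\qquad
T_j=\{\theta\in B^*:\Lambda(t_j\theta)\le t_j(H(\theta)+x')-J\}.$$
These sets are compact, since $H$ is continuous on $B^*$ and $\Lambda$ is lower
semicontinuous there by Fatou's lemma.

They also cover the dual sphere. Indeed, if $\|\theta\|=1$, then
$\Lambda(t\theta)\le t(H(\theta)+x)-J$ for some $t>0$. As $\Lambda\ge0$, we have
$1/t\le(x+L)/J$. So there is a $j$ with $0\le1/t_j-1/t\le(x+L)/(NJ)$, and by
convexity,
$$\Lambda(t_j\theta)\le\frac{t_j}t\Lambda(t\theta)\le
t_j(H(\theta)+x)-\frac{t_j}tJ\le t_j(H(\theta)+x')-J.$$

If $d(X,K)>0$, then by the Hahn--Banach theorem
$d(X,K)=\theta_*(X)-H(\theta_*)$ for some $\theta_*$ of norm one. Hence the
event in \eqref{general} is the union of the events $A_j$ on which, in addition,
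$\max_{T_j}(\theta(X)-H(\theta))=d(X,K)$. Fix $j$ with $T_j\ne\emptyset$, and
form $\Gamma_\pi$ with $T=T_j$. For a fixed $\pi$, the functional $\theta_k$ is
a function of $\xi_{\pi(1)},\dots,\xi_{\pi(k)}$, while each $\xi_i$ has
log-Laplace transform $\Lambda/n$. Successive conditionings give
$$\bbe e^{t_j\Gamma_\pi}\le\exp\sup_{\theta\in T_j}\left(\Lambda(t_j\theta)-t_jH(\theta)\right)
\le e^{t_jx'-J}.$$
On $A_j$, the average of $\Gamma_\pi$ over $\pi$ is at least $x'$, so the
average of $e^{t_j\Gamma_\pi}$ is at least $e^{t_jx'}$. Therefore
$\bbp(A_j)\le e^{-J}$. Summing over $j$ and letting $J\uparrow I_K(x)$ proves
\eqref{general}.

If $X$ is of kind (b), it is the sum of the increments $\xi_1,\dots,\xi_n$ of
the L\'evy process over $n$ equal intervals, and $I_K$ does not depend on $n$.
Moreover,
\begin{equation}\label{variation}
\sum_{i=1}^n\|\xi_i\|^p\longrightarrow[X]_p\quad\mbox{in probability.}
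\end{equation}
To see this, remove the compensated sum of the jumps of norm at most $\eta$. By
the type inequality, the $p$th powers of the norms of its increments have total
mean at most $C\tau^p\int_{\|u\|\le\eta}\|u\|^p\nu(du)$, uniformly in $n$. What
remains is a Brownian motion with drift and finitely many jumps, for which the
claim follows from the law of large numbers. Minkowski's inequality and
$\eta\to0$ give \eqref{variation}. It now suffices to apply the first part with
$2w$, and to let $n\to\infty$.
\end{proof}

A first consequence is a finite sample form of the upper bound in Cram\'er's
theorem.

\begin{cor}\label{coriid}
Let $E$ be $\kappa$-smooth, and let $\xi_1,\dots,\xi_n$ be iid and centered,
with $\|\xi_i\|\le R$ and empirical mean $\bar\xi_n$. Let $K$ be as in
Theorem~\ref{main}, and let $i_K$ be the function $I_K$ associated with $\xi_1$.
Then, for all $x>0$,
$$\bbp\left(d(\bar\xi_n,K)\ge x+\frac{x+L}n+
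\frac{C\kappa^4R^2}{nx}\log\left(e+\frac{nx^2}{\kappa^4R^2}\right)\right)
\le ne^{-n\,i_K(x)}.$$
\end{cor}

\begin{proof}
Apply \eqref{cramer} to $nK$ and $nx$, with $w=nR^2$ and $N=n$.
\end{proof}

\begin{rem}
(i) The probability that an iid mean falls {\em inside} a closed convex set is
bounded by the Cram\'er exponential, with no prefactor and in any dimension
(see \cite{cs}). For the complement of a convex set, a covering argument in
$\bbr^d$ costs a factor $n^{O(d)}$, and the general Banach space theorem
\cite{bz} costs $e^{o(n)}$. Finer infinite dimensional expansions, such as those
of \cite{bol}, require assumptions on the set of optimizers.
Corollary~\ref{coriid} requires none. Wherever $i_K$ is locally Lipschitz, it
gives a polynomial prefactor, whose degree is controlled by $\kappa,R,x$ and the
Lipschitz constant.

(ii) Let $X$ be a centered i.d.\ vector in a Hilbert space, with $R<+\infty$,
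and let $V=\bbe\|X\|^2$. Then
$\log\bbe e^{t[X]_2}\le V(e^{tR^2}-1)/R^2$. So, for $x>0$ and $w\ge V$,
$$\bbp\left(\|X\|\ge x+R+C\delta(x,w)\right)\le
\left\lceil\frac xR\right\rceil e^{-I(x)}+\left(\frac{eV}w\right)^{w/R^2}.$$
The norm inequalities of \cite{hrb,hmr} assume independent components, measure
deviations from $(1+\varepsilon)\bbe\|X\|$, and use a majorant of the Laplace
transforms. Here the components may be dependent, the exponent $I$ is exact, and
$\delta(x,w)$ decreases like $(\log x)/x$ for fixed $w$. On the other hand,
\eqref{cramer} is a tail estimate: it is of little use when $x$ is below
$\sqrt w$, and it does not describe the fluctuations near the mean.

(iii) The order of $\delta$ is already attained by a standard Gaussian vector in
$\bbr^d$, $d\ge5$. There $[X]_2=d$, $I(x)=x^2/2$ and
$\bbp(\|X\|\ge r)\asymp r^{d-2}e^{-r^2/2}$. With $K=\{0\}$ and
$N=\lceil x^2\rceil$, \eqref{cramer} forces
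$\Delta\ge(d-4-o(1))(\log x)/x$ as $x\to\infty$.

(iv) The rule $\vartheta_k$ is known in online learning as ``following the
leader''. Its logarithmic regret over curved sets is due to Huang, Lattimore,
Gy\"orgy and Szepesv\'ari \cite{hlgs}, and the passage from regret bounds to tail
bounds is developed by Rakhlin and Sridharan \cite{rs}. Two further ingredients
are needed here. The random order gives a bound over an arbitrary set $T$, using
the curvature only at $\theta_*$. The sets $T_j$ sort the functionals by their
optimal tilt. Without them, one would only get the Legendre transform of
$\sup_{\|\theta\|=1}\Lambda(t\theta)$, which can be smaller than $I$.
\end{rem}

We turn to the tail of a fixed i.d.\ vector. Rosi\'nski \cite{r} proved that, if
$R<+\infty$ and $p_0=\nu(\|u\|=R)$, then
\begin{equation}\label{ros}
\bbe\exp\left(\frac{\|X\|}R\log^+\frac{\lambda\|X\|}R\right)<+\infty
\end{equation}
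for all $\lambda>0$ with $\lambda p_0<1/e$. We only use a crude consequence of
this and of Fernique's theorem. If $X'$ is i.d., with jumps of norm at most
$\eta$, then $\exp(\|X'\|\log^+\|X'\|/2\eta)$ is integrable. Hence, for $x\ge1$
and $t\ge0$,
\begin{equation}\label{small}
\bbp(\|X'\|\ge x)\le C'e^{-x\log x/2\eta},\qquad
\log\bbe e^{t\|X'\|}\le C'e^{2\eta t}.
\end{equation}
We also need some one dimensional estimates, uniform in $\theta$, which follow
from the classical tilting argument. They are stated under the condition
\begin{equation}\label{light}
\int_{\|u\|>1}e^{A\|u\|\log\|u\|}\nu(du)<+\infty\quad\mbox{for some }A>0,
\end{equation}
which holds trivially when $R<+\infty$.

\begin{lem}\label{oned}
Let $X$ be a centered i.d.\ vector with $\nu\ne0$ satisfying \eqref{light}.

{\rm(i)} As $x\to\infty$, $I(x)/x\to\infty$ and $I(x)/(x\log x)\to1/R$.

{\rm(ii)} For $x$ large and $x\le y\le4x$,
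$\ 0\le I(y)-I(x)\le64(y-x)I(x)/x$.

{\rm(iii)} If $R<+\infty$, then
$\sup_{\|\theta\|=1}\log\bbp(\theta(X)\ge x)=-I(x)+O(\log x)$.

{\rm(iv)} If $R=+\infty$, then
$\sup_{\|\theta\|=1}\log\bbp(\theta(X)\ge x-x^{4/5})\ge-(1+o(1))I(x)$.
\end{lem}

\begin{proof}
By \eqref{small} and \eqref{light}, $\|X\|$ has all exponential moments. So
$I(x)/x\to\infty$, and $\sigma^2=\sup_{\|\theta\|=1}{\rm Var}\,\theta(X)$ is
finite. If $0<r<R$, separability provides a unit $\theta$ with
$\mu=\nu(\theta>r)>0$. Then $\Lambda(t\theta)\ge\mu(e^{rt}-1-rt)$, and so
$I(x)\le(1+o(1))(x/r)\log x$. If $R<+\infty$, the bound
$\Lambda(t\theta)\le\sigma^2e^{Rt}/R^2$ gives the reverse estimate. This proves
(i).

Let $x$ be large, let $\theta$ be a unit functional with
$I_\theta(x)\le I(x)+1\le2I(x)$, and let $\ell(t)=\Lambda(t\theta)$. Then
$$\ell'(t)=t\,\bbe\theta(G)^2+\int\theta(u)(e^{t\theta(u)}-1)\nu(du),$$
where the integrand is nonnegative. Let $k(t)$ be the part of the integral over
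$\{\theta>0\}$. It is convex, $k(0)=0$, and $k(t)\le\ell'(t)\le k(t)+\sigma^2t$.
Put $t_1=4I(x)/x=O(\log x)$. From
$2I(x)\ge t_1x-\ell(t_1)\ge t_1(x-\ell'(t_1))$ we get $\ell'(t_1)\ge x/2$. Hence
$k(t_1)\ge x/4$ and $\ell'(16t_1)\ge4x$. As $I_\theta'$ is the inverse of
$\ell'$, we have $I_\theta'\le16t_1$ on $[0,4x]$. Letting $I_\theta(x)$ approach
$I(x)$ gives (ii).

Now let $t\le16t_1$ solve $\ell'(t)=x$, and let $\tilde\bbp$ have density
$e^{t\theta(X)-\ell(t)}$. Under $\tilde\bbp$, the variable $Y=\theta(X)$ is
i.d., with mean $x$ and variance $v=\ell''(t)$. For $c,c'\ge0$,
\begin{equation}\label{tilt}
\bbp(Y\ge x-c)\ge e^{-I_\theta(x)-tc'}\,\tilde\bbp(x-c\le Y\le x+c').
\end{equation}
If $R<+\infty$, then $v\le\sigma^2+Rx$, and
$v\ge k'(t)\ge k(t)/t\ge x/2t\to\infty$. The jumps of $Y$ are bounded by $R$.
The Berry--Esseen theorem, applied to $n$ increments with $n\to\infty$, shows
that the distribution function of $Y$ is within $CR/\sqrt v$ of that of
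$N(x,v)$. So $\tilde\bbp(x\le Y\le x+CR)\ge R/\sqrt v$ for a larger $C$.
Together with \eqref{tilt} and Chernoff's bound, this gives (iii).

If $R=+\infty$, then $t=o(\log x)$ by (i), and so
$$v\le\sigma^2+\sqrt x\,\ell'(t)+\int_{\|u\|>\sqrt x}\|u\|^2e^{t\|u\|}\nu(du)
\le x^{3/2}+O(1)$$
by \eqref{light}. Take $c=c'=x^{4/5}$ in \eqref{tilt}, apply Chebyshev's
inequality, and note that $tx^{4/5}=o(I(x))$. This gives (iv).
\end{proof}

Here is the main result on tails.

\begin{thm}\label{tails}
Let $X$ be a centered i.d.\ vector with $\nu\ne0$ and $R<+\infty$. Define
$\mathcal E(x)$ by
$$\log\bbp(\|X\|\ge x)=-I(x)+\mathcal E(x).$$
Then $\mathcal E(x)\ge-C'\log x$ for $x$ large. Moreover, as $x\to\infty$,

{\rm(i)} $\mathcal E(x)=o(\log^2x)$ if $E$ is a Hilbert space;

{\rm(ii)} $\mathcal E(x)=O(\log^2x)$ if $E$ is $\kappa$-smooth and
$\int\|u\|^2\nu(du)<+\infty$;

{\rm(iii)} $\mathcal E(x)=O(x^{1/p}\log x)$ if $E$ has type $p\in(1,2]$.

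\noindent The same holds if $-I(x)$ is replaced by
$\sup_{\|\theta\|=1}\log\bbp(\theta(X)\ge x)$.
\end{thm}

\begin{proof}
The lower bound and the last assertion follow from Lemma~\ref{oned}(iii). By
scaling, let $R=1$. Lemma~\ref{oned} gives $I(x)\sim x\log x$ and, for $x$
large,
\begin{equation}\label{slope}
I(x)\le I(y)+100(x-y)\log x,\qquad x/4\le y\le x.
\end{equation}
Call a probability negligible if it is $O(e^{-cx\log x})$ for some $c>1$; it is
then $o(e^{-I(x)})$. Let $\cN$ be the number of jumps of norm larger than a
fixed $\eta>0$. The log-Laplace transform of $\cN$ is $O(e^t)$, and so is that
of $[X]_2$ in cases (i) and (ii). Markov's inequality at $t=\log x$ shows that
these variables exceed $cx$ with negligible probability, for every $c>1$.

For (ii), apply \eqref{cramer} with $K=\{0\}$, $w=2x$ and $N=\lceil x\rceil$, at
the level $y=x-C'\log x$. Up to a negligible term, it gives
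$\bbp(\|X\|\ge x)\le Ne^{-I(y)}$, and \eqref{slope} concludes.

For (i), we show that the jumps are almost aligned when the norm is large. Fix
$0<\varepsilon<1/2$, let $\eta=\varepsilon/4$, and let
$X'=X-\sum_{\|u_i\|>\eta}u_i$. By the above and by \eqref{small}, outside an
event of negligible probability,
$$[X]_2\le(1+\varepsilon)x,\qquad\cN\le(1+\varepsilon)x,\qquad\|X'\|\le\varepsilon x.$$
If moreover $\|X\|\ge x$ and $\theta_*=X/\|X\|$, then
$\sum_{\|u_i\|>\eta}\theta_*(u_i)\ge(1-\varepsilon)x$. By the Cauchy--Schwarz
inequality,
$$\sum_{\|u_i\|>\eta}\theta_*(u_i)^2\ge(1-3\varepsilon)x\ge[X]_2-4\varepsilon x.$$
Consider the increments $\xi_1,\dots,\xi_n$ along a subsequence for which
\eqref{variation} holds almost surely. Since the paths are right continuous with
left limits, $\limsup_n\max_i\|\xi_i\|\le1$ and
$\liminf_n\sum\theta_*(\xi_i)^2\ge\sum_{\|u_i\|>\eta}\theta_*(u_i)^2$. On our
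event, the hypotheses of Lemma~\ref{order}(iii) thus hold for all large $n$,
with $5\varepsilon$ in place of $\varepsilon$. By \eqref{general} and Fatou's
lemma, up to a negligible term,
$$\bbp(\|X\|\ge x)\le\lceil x\rceil e^{-I(y)},\qquad y=x-1-C(1+5\varepsilon\log x).$$
Now \eqref{slope} gives $\limsup\mathcal E(x)/\log^2x\le C\varepsilon$, and
$\varepsilon$ is arbitrary.

For (iii), let $\eta=1/(200p)$, and write $X=Z+X'$, where $Z$ is the centered
sum of the jumps of norm larger than $\eta$. The two parts are independent and
centered, so the function $I$ associated with $Z$ is at least that of $X$. Also,
$Z$ is of kind (b), and $[Z]_p\le\cN$. By \eqref{cramer} and \eqref{slope},
uniformly in $0\le r\le x/2$,
$$\bbp(\|Z\|\ge x-r)\le\exp\left(-I(x)+100\,r\log x+C'x^{1/p}\log x\right).$$
Integrate this with $r=\|X'\|$. By \eqref{small}, $\bbp(\|X'\|>x/2)$ is
negligible, and $\log\bbe e^{100\|X'\|\log x}\le C'x^{1/p}$.
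\end{proof}

With unbounded jumps, the projections still give the exact logarithmic rate.

\begin{cor}\label{corunb}
Let $E$ have type $p>1$, and let $X$ be a centered i.d.\ vector with $\nu\ne0$
satisfying \eqref{light}. Then $\log\bbp(\|X\|\ge x)\sim-I(x)$ as $x\to\infty$.
\end{cor}

\begin{proof}
By Theorem~\ref{tails}, we may assume $R=+\infty$, so that $I(x)=o(x\log x)$.
The lower bound follows from parts (ii) and (iv) of Lemma~\ref{oned}.

For the upper bound, write $X=Z+X'$ as in the last proof, now with $\eta=1$. For
$1\le r\le x$, we have $r^px^{1-p}\log x\le C'r(1+\log r)$. So, if $a>0$ is
small and $t=ax^{1-p}\log x$, then \eqref{light} bounds
$\int_{1<\|u\|\le x}e^{t\|u\|^p}\nu(du)$ uniformly in $x$. For
$\varepsilon>0$, Markov's inequality gives
$$\bbp([Z]_p>\varepsilon^px^p)\le\nu(\|u\|>x)+C'e^{-a\varepsilon^px\log x}=o(e^{-I(x)}).$$
By \eqref{small}, also $\bbp(\|X'\|>\varepsilon x)=o(e^{-I(x)})$. Hence
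\eqref{cramer}, with $N=\lceil1/\varepsilon\rceil$, yields
$\bbp(\|X\|\ge(1+C\tau\varepsilon)x)=O(e^{-I(x)})$. Use Lemma~\ref{oned}(ii),
and let $\varepsilon\to0$.
\end{proof}

\begin{rem}
(i) For bounded jumps, the first order
$\log\bbp(\|X\|\ge x)\sim-(x/R)\log x$ is classical in $\bbr^d$
\cite[Section 26]{s}; see \cite{h} for a nonasymptotic bound, and \cite{t2,r}
for Banach spaces. The most precise general estimate that we know of is
\eqref{ros}, an upper bound on the term of order $x$ in the exponent. In a
Hilbert space, Theorem~\ref{tails} identifies the exponent up to $o(\log^2x)$,
with no regularity assumption on $\nu$.

(ii) By convexity of the $I_\theta$, we have $I(x+s)\ge I(x)+sI(x)/x$ for
$s\ge0$. The Hilbertian statement thus takes the following form: for every
$\varepsilon>0$ and all large $x$,
$$\bbp(\|X\|\ge x+\varepsilon\log x)\le\sup_{\|\theta\|=1}\bbp(\theta(X)\ge x)\le\bbp(\|X\|\ge x).$$
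In type $p$, the shift is $O(x^{1/p})$. For a Gaussian vector, Talagrand's
theorem \cite{t1} allows an arbitrarily small constant shift, in any separable
Banach space. Theorem~\ref{optimal} below shows that, in the presence of jumps,
the geometry does matter.
\end{rem}

One more term of the expansion can be found without any assumption on $E$. For
$R<+\infty$, let
$$p_*=\sup_{\|\theta\|=1}\nu(\{u:\theta(u)=R\})$$
be the largest mass that $\nu$ gives to a face of the ball of radius $R$.

\begin{thm}\label{face}
Let $X$ be an i.d.\ vector in any separable Banach space, with $\nu\ne0$ and
$R<+\infty$. Then
$$\lim_{x\to\infty}\ x\,\bbp(\|X\|\ge Rx)^{1/x}=e\,p_* .$$
\end{thm}

\begin{proof}
Let $R=1$. For a unit $\theta$, write $\theta(X)=\cN+Y$, where $\cN$ is Poisson
with mean $\nu(\theta=1)$ and is independent of $Y$. Choose $c$ with
$\bbp(Y\ge-c)>0$. Then $\bbp(\|X\|\ge x)\ge\bbp(Y\ge-c)\bbp(\cN\ge x+c)$, and
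Stirling's formula gives the lower bound.

For the upper bound, we first check that
\begin{equation}\label{usc}
\lim_{\eta\to0}\ \sup_{\theta\in B^*}\nu(\theta\ge1-\eta)=p_* .
\end{equation}
Let $\eta_k\to0$, and let $\theta_k$ be nearly optimal. We may assume that
$\theta_k\to\theta$ in $B^*$. A point $u$ of the unit ball with
$\theta_k(u)\ge1-\eta_k$ infinitely often satisfies $\theta(u)=1$. Since $\nu$
is finite away from the origin, Fatou's lemma gives \eqref{usc}.

Fix $q>q'>p_*$, and choose $\eta>0$ so that the supremum in \eqref{usc} is less
than $q'$. Let $U=\{1/4<\|u\|\le1\}$, and let $F\subset U$ be compact with
$\nu(U\setminus F)<q-q'$. By the Arzel\`a--Ascoli theorem, there are
$\theta_1,\dots,\theta_M\in B^*$ such that every $\theta\in B^*$ is within
$\eta$ of one of them, uniformly on $F$. Put $f_j=\min(1,\theta_j+\eta)$ on $F$,
and $f_j=1$ on $U\setminus F$. The sum $Z$ of the jumps lying in $U$ satisfies
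$\|Z\|\le\max_j\sum_{u_i\in U}f_j(u_i)$, whence
$$\bbe e^{t\|Z\|}\le\sum_{j=1}^M\exp\int_Ue^{tf_j}d\nu .$$
As $t\to\infty$, $e^{-t}\int_Ue^{tf_j}d\nu$ tends to $\nu(f_j=1)<q$. By
\eqref{small}, the independent remainder satisfies
$\log\bbe e^{t\|X-Z\|}=O(e^{t/2})$. Thus $\log\bbe e^{t\|X\|}\le qe^t$ for $t$
large, and Markov's inequality at $t=\log(x/q)$ gives
$\bbp(\|X\|\ge x)\le(eq/x)^x$.
\end{proof}

\begin{cor}\label{corint}
Under the hypotheses of Theorem~\ref{face}, the expectation in \eqref{ros} is
finite if $\lambda p_*<1/e$, and infinite if $\lambda p_*>1/e$. In particular,
for the Euclidean norm of a vector in $\bbr^d$ with iid components of L\'evy
measure $\tilde\nu$, this holds in every dimension with
$$p_*=\max\left(\tilde\nu(\{R\}),\tilde\nu(\{-R\})\right).$$
\end{cor}

\begin{proof}
By Theorem~\ref{face}, the $k$th root of $(\lambda k)^k\bbp(\|X\|\ge Rk)$ tends
to $e\lambda p_*$. The first assertion follows from the root test and from
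Markov's inequality. For a strictly convex norm, the faces of the ball are
points, so $p_*$ is the largest atom of $\nu$ on the sphere of radius $R$. For
iid components, $\nu$ is a copy of $\tilde\nu$ on each axis.
\end{proof}

\begin{rem}
In \cite{hrb}, \eqref{ros} is obtained for independent components under a
dimension free condition on $\lambda$, and it is asked whether
$\lambda\tilde\nu(|u|=R)<1/e$ is the optimal condition in the iid case. By
Corollary~\ref{corint}, that condition is always sufficient, and it gives the
true threshold exactly when at most one of $\pm R$ is an atom of $\tilde\nu$.
The norm matters: for the $\ell_1$ norm, $p_*$ is $d$ times larger. In general,
$p_*$ may vanish while $p_0$ does not. For instance, if $\nu$ is a diffuse
measure on a Euclidean sphere, then \eqref{ros} holds for every $\lambda$.
\end{rem}

It remains to see that the error terms in parts (i) and (iii) of
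Theorem~\ref{tails} cannot be replaced by any fixed function of smaller order,
and that some assumption on the type is needed.

\begin{thm}\label{optimal}
Let $g$ be positive and nondecreasing. In each of the following cases, there is
a symmetric compound Poisson vector in $E$, with jumps of norm at most one, such
that $\mathcal E(x)>g(x)$ for arbitrarily large $x$.

{\rm(i)} $g(x)=o(\log^2x)$, and $E=\ell_2$.

{\rm(ii)} $g(x)=o(x^{1/p}\log x)$ with $1<p\le2$, and $E$ is a suitable space of
type $p$. For $p=2$, it can be taken isomorphic to $\ell_2$.

{\rm(iii)} $g(x)=o(x\log x)$, and $E$ is any separable Banach space having no
type $p>1$.
\end{thm}

\begin{proof}
In all cases $\nu=\sum_{j\ge1}\nu_j$, where $\nu_j$ is symmetric, has mass
$m_j$, and is carried by the ball of radius $r_j=1-2^{-j-1}$. Let $X_j$ be the
corresponding independent parts of $X$. Set
$$\psi(t)=\sup_{\|\theta\|=1}\Lambda(t\theta),\qquad\Psi(t)=\log\bbe e^{t\|X\|},$$
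and define $\psi_j,\Psi_j$ in the same way from $X_j$. Note that
$I(x)\ge tx-\psi(t)$ for all $t\ge0$.

The construction is inductive, starting from $r_0=1/2$ and $t_0=1$. At step $j$,
put $m_j=2^{-j}e^{-t_{j-1}}$, and fix $\gamma>0$ with
$r':=(1-\gamma)r_j>r_{j-1}$. We then choose a large $t_j\ge t_{j-1}+1$, and
$\nu_j$ depending on it. Whatever these choices, $\psi(t)\le e^t$ and
\begin{equation}\label{others}
\sum_{i<j}\psi_i(t_j)\le e^{r_{j-1}t_j},\qquad\sum_{i>j}\psi_i(t_j)\le1.
\end{equation}

We begin with (iii). By Pisier's theorem \cite{pis}, for every $M$ there are
unit vectors $e_1,\dots,e_M\in E$ such that
$\|\sum a_le_l\|\ge(1-\gamma)\sum|a_l|$ for all scalars $a_l$. For a large
integer $n$, let $t_j=(\log n)/r_{j-1}$ and $k=\lceil t_j^2\rceil$. Let $X_j$ be
the sum of a Poisson number, of mean $m_j$, of independent copies of
$$\frac{r_j}k\sum_{l=1}^k\epsilon_le_{J_l},$$
where the signs $\epsilon_l$ and the indices $J_l\le M$ are independent and
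uniform. Take $M$ so large that $nk$ such indices are distinct with probability
at least $1/2$. Since $\cosh(t_j/k)^k\le e^{1/2}$, we have $\psi_j(t_j)\le1$,
and \eqref{others} gives $\psi(t_j)\le n+2$. At $x=r'n$, therefore,
$$I(x)\ge\frac{r'}{r_{j-1}}\,n\log n-n-2,$$
whereas, by the symmetry of $X-X_j$,
$$\bbp(\|X\|\ge x)\ge\frac12\bbp(\|X_j\|\ge x)\ge\frac{e^{-m_j}m_j^n}{4\,n!}.$$
So $\mathcal E(x)\ge(r'/r_{j-1}-1-o(1))\,n\log n$, which exceeds $g(x)$ once $n$
is large enough.

For (i) and (ii), we pass to Laplace transforms. Suppose that
$\mathcal E(x)\le g(x)$ for all $x\ge x_0$. For $0<a\le1\le t$, the logarithmic
derivative in $t$ of $\cosh(ta)-1$ is at most $3$, so
$\psi(t+1)\le e^3\psi(t)$. In the formula
$$e^{\Psi(t)}=1+t\int_0^\infty e^{tx}\bbp(\|X\|\ge x)dx,$$
use $I(x)\ge tx-\psi(t)$ on $[x_0,50\psi(t)]$. Beyond that point, use
$I(x)\ge(t+1)x-\psi(t+1)$; as $g(x)=o(x)$, the integrand is there at most
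$e^{-x/2}$ for $t$ large. This gives
$\Psi(t)\le\psi(t)+g(50\psi(t))+O(t)$. It is thus enough to arrange that, for
all $j$,
\begin{equation}\label{gap}
\Psi(t_j)-\psi(t_j)\ge g(50\psi(t_j))+jt_j .
\end{equation}

We take for $E$ the $\ell_2$-sum of finite dimensional spaces $E_j$, with
$\nu_j$ carried by $E_j$. Then $\Psi\ge\Psi_j$. Also $\psi=\sup_j\psi_j$,
because $\cosh(ay)-1\le a^2(\cosh y-1)$ for $0\le a\le1$. By \eqref{others},
$\psi(t_j)=\psi_j(t_j)$ as soon as
\begin{equation}\label{dom}
\psi_j(t_j)\ge e^{r_{j-1}t_j}.
\end{equation}
Below, we write $t$ for $t_j$.

For (i), let $E_j$ be the Euclidean space of dimension
$k=\lceil\varepsilon t\rceil$, and let $\nu_j$ be uniform on the sphere of
radius $r_j$. Let $\omega$ be a coordinate of a uniform point of the unit
sphere, and let $\varphi(a)=\bbe e^{a\omega}$. We use the standard cap estimates
$c(s)^k\le\bbp(\omega\ge1-s)\le(2s)^{(k-1)/2}$, valid for $0<s<1$ with some
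$c(s)>0$. The first one gives $\psi_j(t)\ge m_j(c(\gamma)^ke^{r't}-1)$. So
\eqref{dom} holds for all large $t$, if $\varepsilon>0$ is fixed small enough.

Let $a=\psi_j(t)/2\ge e^{t/2}/2$. The function $e^{-y}\varphi(y)$ is decreasing
and at most one on $[0,\infty)$. By rotation invariance,
$$e^{\psi_j(t)}=\bbe\varphi(t\|X_j\|)\le e^a+e^{-a}\varphi(a)\,e^{\Psi_j(t)}.$$
By the second cap estimate, for $t$ large,
$$e^{-a}\varphi(a)\le e^{-\sqrt a}+(2a^{-1/2})^{(k-1)/2}\le e^{-\varepsilon t^2/10}.$$
Hence $\Psi_j(t)-\psi_j(t)\ge\varepsilon t^2/10-\log2$. Since
$g(50e^t)=o(t^2)$, \eqref{gap} holds for $t$ large.

For (ii), let $E_j=\bbr\times\bbr^M$, with the norm $|a|+\|y\|_p$. Then $E$ has
type $p$, and is isomorphic to $\ell_2$ if $p=2$. Let $\nu_j$ be $m_j$ times the
law of $(r'\epsilon,\gamma r_j\epsilon'e_J)$, where $(e_l)$ is now the canonical
basis, and where the signs $\epsilon,\epsilon'$ and the index $J\le M$ are
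independent and uniform. Set $\mu=m_j(\cosh(r't)-1)$. Then $\psi_j(t)\ge\mu$,
which gives \eqref{dom} for $t$ large. If $p'$ is the conjugate exponent and
$\|v\|_{p'}\le1$, then
$$\frac1M\sum_{l=1}^M(\cosh(tv_l)-1)\le\frac{e^t}M\sum_{l=1}^Mv_l^2\le e^tM^{-2/p'}.$$
So $\psi_j(t)\to\mu$ as $M\to\infty$.

Let $Y$ be the first coordinate of $X_j$, and let $\cN$ be its number of jumps.
When their indices $J$ are distinct, $\|X_j\|\ge Y+\gamma r_j\cN^{1/p}$. Given
$(Y,\cN)$, this has probability tending to one as $M\to\infty$. Under the
density $e^{tY-\mu}$, the variable $\cN$ is Poisson with mean $\mu+m_j$. By
Fatou's lemma and Jensen's inequality, for $t$ large,
$$\liminf_{M\to\infty}\Psi_j(t)\ge\log\bbe e^{tY+t\gamma r_j\cN^{1/p}}
\ge\mu+\frac{\gamma r_j}2\,t\mu^{1/p}.$$
Since $g(50(\mu+1))=o(t\mu^{1/p})$, we obtain \eqref{gap} by taking first $t$,
and then $M$, large enough.
\end{proof}

Combining the third parts of Theorems~\ref{tails} and \ref{optimal} gives a
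probabilistic characterization of nontrivial type.

\begin{cor}
A separable Banach space has type $p$ for some $p>1$ if and only if every
centered i.d.\ vector in it, with nonzero boundedly supported L\'evy measure,
satisfies
$$\bbp(\|X\|\ge x)=e^{o(x)}\sup_{\|\theta\|=1}\bbp(\theta(X)\ge x),\qquad x\to\infty.$$
\end{cor}

\medskip
For bounded jumps and nontrivial type, the tail of the norm is thus reduced to a
one dimensional optimization over the L\'evy exponent. Some questions are left
open. We have not treated the critical value $\lambda p_*=1/e$, and we do not
know the exact order of $\mathcal E$ for the usual norm of $\ell_p$, $1<p<2$.
Also, the proof of Theorem~\ref{main} uses the equality of the laws of the
summands in an essential way, and a version for general independent sums would
be of interest.

\end{document}
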